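# The block decomposition threshold of data arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem is studied of splitting a multiple sequence alignment (MSA) into blocks of sequences that share a pattern of linked sites, when neither the patterns nor their number is known. The MSA has $k$ independent rows of length $n$ over a fixed alphabet of $a$ symbols. Here $k$ is large, $n$ is at least a suitable power of $\ln k$, and distinct patterns differ in at least $\gamma n$ links, for a fixed $\gamma\le 1/10$.

For rows that are uniformly random subject to an arbitrary pairing of sites, it is proved that the least block size guaranteeing exact decomposition is $\log_a(\gamma^{-2}\ln k\,\ln\ln k)$, up to an additive constant depending only on $a$. This size does not depend on $n$. For random pairings it is too small to identify even one link. For the larger class of distributions with convex concentration, which contains the Potts models under Dobrushin's condition, the threshold has order $\delta^{-2}\ln\ln k$ when covariances differ by a small fixed $\delta$ on $\gamma n$ links.

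Finally, detecting a block of between $4\log_a\ln k$ and $k^{1/2-\eta}$ rows with a random pairing, hidden among uniform rows, is shown to have low-degree threshold of order $\ln k\,\ln\ln k$.

## 1. Introduction

The rows of an MSA often fall into families distinguished by the way their sites covary. Base pairs in RNA are one source of such linkage, and residue contacts in proteins, commonly described by Potts models [2], are another.

Barrett, Bura, Huang and Reidys [1] proposed to partition an MSA by its linkage alone. They attach a potential to each pair of sites and show that it vanishes exactly on *pure* links, whose two columns determine one another. They suggest that the resulting spectrum can produce the blocks without immediately revealing the structure behind each block, and they illustrate this on a tRNA example. They do not give conditions under which the blocks are recovered.

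We determine how many sequences a block must contain for recovery to be possible. The alignment has $k$ independent rows of length $n$ over $a$ symbols. All model parameters are fixed, $k$ is large, and $n$ is at least a suitable power of $\ln k$.

1. Suppose each row is uniformly random subject to a pairing of its sites, and distinct pairings differ in at least $\gamma n$ links. Put
$$m^*=\log_a\left(\gamma^{-2}\ln k\,\ln\ln k\right).$$
If all blocks have at least $m^*+C(a)$ rows, then counting pure links in small sub-alignments recovers them exactly, with high probability (Theorem 3.1).
2. For $\gamma\le1/10$ this is optimal up to a bounded number of rows. With random pairings and blocks of size $m^*-j$, any method finds a correct block-mate for an expected fraction of only $O(a^{-j})+o(1)$ of the rows (Corollary 5.1).
3. With random pairings and blocks of at most $(1-\eta)\log_a n$ rows, not one link can be identified (Proposition 5.1). Thus the blocks are determined long before their structures are.
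4. For arbitrary distributions with convex concentration whose covariances differ by $\delta$ on $\gamma n$ links, $40\delta^{-2}\ln\ln k$ rows per block suffice (Theorem 4.1). Nothing is assumed about the symbol frequencies at individual sites. For small $\gamma$ and $\delta$ this order is optimal. The class includes pairings with wobble pairs or mutations, and Potts models under Dobrushin's condition.

The mechanism is as follows. Among $m$ rows, of order $n^2a^{-m}$ links are pure by accident, and they hide the genuine ones. Their number, however, fluctuates only by about $na^{-m/2}$. An excess of $\gamma n$ genuine links is therefore visible, with an error probability that is doubly exponentially small in $m$. This allows all $k^m$ sub-alignments to be inspected simultaneously.

Mixtures of graphical models are usually treated by estimating the interactions [3,4], and learning an interaction graph requires at least order $\ln n$ samples [5]. Clustering with many sites and few rows has been analyzed for product distributions with different means [6], and kernels have been used to cluster by covariance [7]. For some Ising models, large departures from a *known* model can be tested with fewer samples than learning requires [8].

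The closest work concerns the broken sample problem, where a hidden matching can be detected although it cannot be recovered [9–11]. Regression coefficients can likewise be estimated without the matching [12]. Our purity count is a Pearson-type statistic related to the histogram tests of [11], and Lemma 5.1 adapts the cycle computation of [9,11]. In the detection problem there is one matching, and the coordinates it acts on are given. Here there are arbitrarily many, possibly overlapping, and the task is to find the rows each acts on. We know of no earlier $\ln\ln k$ threshold for this task. We also borrow the device of comparing two items through their relations to all others [14], and the factor-by-factor martingale for random tensors [15].

Our results are asymptotic and their constants are not optimized. They do not cover phylogenetic dependence between rows, and the lower bounds use pairings that may cross.

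Section 2 sets up the model. Section 3 treats pairings and Section 4 general distributions. Section 5 proves the lower bounds, and Section 6 considers the cost of the computation.

## 2. Some basic notions

As in [1], a *system* $\Sigma$ consists of rows $\sigma^1,\dots,\sigma^k\in\mathcal A^n$, where $|\mathcal A|=a\ge2$. A column index is a *site*, and a pair of sites $i<j$ is a *link*. A *mode* is a probability distribution on $\mathcal A^n$. The rows are drawn independently, each from its own unknown mode. A *block* is a maximal set of rows having the same mode.

A *structure* $S$ is a set of triples $(i,j,\beta)$, where the links $(i,j)$ are pairwise disjoint and each $\beta$ is a bijection of $\mathcal A$. Its mode $P_S$ is uniform on the sequences satisfying $\sigma_j=\beta(\sigma_i)$ for all $(i,j,\beta)\in S$. RNA structures with Watson–Crick pairs are examples. Two structures are *$\gamma$-separated* if
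$$\max\{|S\setminus S'|,\,|S'\setminus S|\}\ge\gamma n .$$

We encode a sequence $\sigma$ by the vector $v$ with entries $v_{i\alpha}=\mathbf 1[\sigma_i=\alpha]$, and call $\mu=\mathbb Ev$ the *profile* of its mode. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\|\cdot\|_b$ for the $L^b$-norm of a random variable.

A mode is *$\kappa$-regular* if it has the convex concentration property: for every convex $1$-Lipschitz function $\varphi$ and every $u>0$,
$$\Pr\left(|\varphi(v)-\mathbb E\varphi(v)|\ge u\right)\le2e^{-u^2/\kappa^2}. \tag{2.1}$$
Integrating gives, with an absolute constant $C$,
$$\|\varphi(v)-\mathbb E\varphi(v)\|_b\le C\kappa\sqrt b\qquad(b\ge1). \tag{2.2}$$

Besides standard inequalities [20], we use two published results.

**Fact 2.1** (Paulin [16, Corollary 3.5]). *Let $X=(X_1,\dots,X_n)$ have a Dobrushin interdependence matrix with row and column sums at most $\tau<1$. Suppose $g(x)-g(y)\le\sum_ic_i(x)\mathbf 1[x_i\ne y_i]$ and $\sum_ic_i(x)^2\le V$ for all $x,y$. Then $g(X)$ has sub-Gaussian tails about its median, with variance proxy $O(V/(1-\tau))$.*

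For $g(\sigma)=\varphi(v)$ one can take $c_i=\sqrt2\,|\nabla_i\varphi(v)|$, where $\nabla_i\varphi$ is the part of a subgradient belonging to site $i$. Passing from median to mean, every mode satisfying this Dobrushin condition is $\kappa(\tau)$-regular. The same argument applies to independent groups of at most two sites. Hence modes that factor over disjoint links and single sites, in particular all $P_S$, are regular with an absolute constant.

**Fact 2.2** (Adamczak [17, Theorem 2.3]). *If a centered random vector $\xi$ satisfies (2.1), then for every matrix $M$ and every $u>0$,*
$$\Pr\left(|\xi^{T}M\xi-\mathbb E\,\xi^{T}M\xi|\ge u\right)\le2\exp\left(-c\min\left\{\frac{u^2}{\kappa^4\|M\|_{HS}^2},\frac{u}{\kappa^2\|M\|}\right\}\right),$$
*where $c>0$ is absolute.*

## 3. The purity count

In this section row $x$ has mode $P_{S_x}$, where the structures $S_x$ are arbitrary. Constants $c,C$ depend only on $a$.

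The *purity count* of a set $T$ of rows is
$$N(T)=\left|\{(i,j,\beta)\mid i<j,\ \beta\text{ a bijection},\ \sigma^x_j=\beta(\sigma^x_i)\text{ for all }x\in T\}\right| .$$
By [1, Theorem 3.1], this counts the zeros in the site linkage spectrum of the sub-alignment on $T$, where a pure link whose columns each miss $e$ symbols has weight $e!$.

Given $m$ and $\gamma$, write $x\sim y$ if
$$|N(T\cup\{x\})-N(T\cup\{y\})|\le\frac{\gamma n}{4a} \tag{3.1}$$
for every set $T$ of $m-1$ rows containing neither $x$ nor $y$.

**Theorem 3.1.** *There is a constant $C_0=C_0(a)$ with the following property. Let $k\ge2$, $0<\gamma\le1$ and*
$$\gamma^2a^m\ge C_0\,m\ln k,\qquad n\ge a^{4m}. \tag{3.2}$$
*Then with probability at least $1-k^{-m}$, for all rows $x\ne y$:*

*(a) if $S_x=S_y$, then $x\sim y$;*

*(b) if the block of $x$ has at least $m$ rows and $|S_x\setminus S_y|\ge\gamma n$, then $x\not\sim y$.*

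*In particular, if all blocks have at least $m$ rows and their structures are pairwise $\gamma$-separated, then $\sim$ is an equivalence relation whose classes are the blocks.*

Part (b) makes no assumption on the block of $y$, so it also covers isolated anomalous rows. The proof rests on a tail bound that holds however the rows are distributed among the blocks.

**Lemma 3.1.** *Let $|T|=m$, $n\ge a^{4m}$ and $0<\eta\le1$. Then*
$$\Pr\left(|N(T)-\mathbb EN(T)|\ge\eta n\right)\le C\exp(-c\,\eta^2a^m).$$

*Proof.* Assume $T=\{1,\dots,m\}$. For a bijection $\beta$ put
$$G^s_{ij}=a\,\mathbf 1[\sigma^s_j=\beta(\sigma^s_i)],\qquad F_\beta=\frac1n\sum_{i\ne j}\prod_{s=1}^mG^s_{ij}.$$
The triples $(i,j,\beta)$ and $(j,i,\beta^{-1})$ impose the same condition, so
$$N(T)=\frac{n}{2a^m}\sum_\beta F_\beta. \tag{3.3}$$
Fix $\beta$. Revealing the rows in order gives the martingale decomposition $F_\beta-\mathbb EF_\beta=\sum_sD_s$, where
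$$D_s=\sum_{i\neq j}A^s_{ij}\left(G^s_{ij}-\mathbb EG^s_{ij}\right),\qquad A^s_{ij}=\frac1n\prod_{p<s}G^p_{ij}\prod_{p>s}\mathbb EG^p_{ij}.$$
Set $A^s_{ii}=0$. Let $\mathcal E_s$ be the event that every word of length $s$ occurs at most $2na^{-s}$ times as a column of the first $s$ rows. Note that $\mathcal E_m\subseteq\mathcal E_s$ for $0\le s\le m$.

*Claim 1.* $\Pr(\mathcal E_m^c)\le e^{-a^m/2}$.

Each column is uniform on $\mathcal A^m$, so the count of a given word has mean $na^{-m}$. This count is a function of at most $mn$ independent symbols, one for each link or unpaired site of each row's structure. Each symbol changes it by at most $2$. The bounded differences inequality gives
$$\Pr(\mathcal E_m^c)\le a^m\exp\left(-\frac{n}{2ma^{2m}}\right)\le a^me^{-a^m}\le e^{-a^m/2},$$
where we used $a^m\ge2m$.

*Claim 2.* On $\mathcal E_{s-1}$ we have $\|A^s\|\le3$ and $\|A^s\|_{HS}^2\le3a^{s-1}$.

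Fix $i$. At most $m$ sites $j$ are paired with $i$ in one of the structures, and for these $0\le A^s_{ij}\le a^m/n$. For every other $j\ne i$, all the expectations $\mathbb EG^p_{ij}$ equal $1$. Then $A^s_{ij}=a^{s-1}/n$ if column $j$ is the $\beta$-image of column $i$ on the first $s-1$ rows, and $A^s_{ij}=0$ otherwise. On $\mathcal E_{s-1}$ it follows that
$$\sum_jA^s_{ij}\le2+\frac{ma^m}{n}\le3,\qquad\sum_{i,j}(A^s_{ij})^2\le2a^{s-1}+\frac{ma^{2m}}{n}\le3a^{s-1}.$$
Column sums obey the same bound as row sums, so $\|A^s\|\le3$. This proves Claim 2.

Let $\xi=v^s-\mathbb Ev^s$, let $\xi_i\in\mathbb R^{\mathcal A}$ be its part at site $i$, and let $Q_\beta$ be the permutation matrix of $\beta$. Since the profile is uniform,
$$G^s_{ij}=1+a\langle\xi_j,Q_\beta\xi_i\rangle .$$
Given the earlier rows, $D_s$ is therefore a centered quadratic form in $\xi$, with matrix $aA^s\otimes Q_\beta^{T}$. By Fact 2.2 and Claim 2, the variable $\tilde D_s=D_s\mathbf 1_{\mathcal E_{s-1}}$ has conditional mean zero and conditional tail at most $2\exp(-c\min\{u^2a^{-s},u\})$. Its conditional $p$-th absolute moment is thus at most $(C\sqrt{pa^s})^p+(Cp)^p$. Summing the exponential series gives
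$$\mathbb E\left[e^{z\tilde D_s}\mid\sigma^1,\dots,\sigma^{s-1}\right]\le\exp(Cz^2a^s)\qquad(|z|\le c).$$
As $\sum_{s\le m}a^s\le2a^m$, we obtain $\mathbb E\exp(z\sum_s\tilde D_s)\le\exp(Cz^2a^m)$. Chernoff's bound, with $|z|$ a small multiple of $\eta$, yields
$$\Pr\left(\Big|\sum_s\tilde D_s\Big|\ge\frac{2\eta a^m}{a!}\right)\le2\exp(-c\eta^2a^m).$$
On $\mathcal E_m$ we have $\tilde D_s=D_s$ for all $s$. Claim 1, eq. (3.3) and a union bound over $\beta$ finish the proof. $\square$

*Proof of Theorem 3.1.* Apply Lemma 3.1 with $\eta=\gamma/(8a)$ to each of the at most $k^m$ sets of $m$ rows. If $C_0$ is large enough, then with probability at least $1-k^{-m}$ all of them satisfy
$$|N-\mathbb EN|<\frac{\gamma n}{8a}. \tag{3.4}$$
If $S_x=S_y$, the two counts in (3.1) have the same expectation, and (a) follows.

For (b), let $T$ consist of $m-1$ other rows from the block of $x$. For a triple $e=(i,j,\beta)$ let $p_x(e)=\Pr(\sigma^x_j=\beta(\sigma^x_i))$. Then
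$$\mathbb EN(T\cup\{x\})-\mathbb EN(T\cup\{y\})=\sum_ep_x(e)^{m-1}\left(p_x(e)-p_y(e)\right). \tag{3.5}$$
We group the terms by link, noting that $\sum_\beta p_z(i,j,\beta)=(a-1)!$ for every row $z$.

- If $(i,j)$ is not paired in $S_x$, then $p_x(i,j,\beta)=1/a$ for all $\beta$, and the link contributes $0$.
- If $(i,j,\beta_0)\in S_x\cap S_y$, then $p_x=p_y$ on this link, and it contributes $0$.
- If $(i,j,\beta_0)\in S_x\setminus S_y$, then $p_x(i,j,\beta_0)=1$ and $p_y(i,j,\beta_0)\le1-1/a$. Also $p_x(i,j,\beta)\le1-2/a$ for $\beta\ne\beta_0$. The link contributes at least $1/a-(a-1)!\,(1-2/a)^{m-1}$.

For large $C_0$, condition (3.2) forces $m$ to be so large that the last quantity is at least $1/(2a)$. Hence (3.5) is at least $\gamma n/(2a)$. By (3.4), the set $T$ violates (3.1). $\square$

## 4. The covariance moments

A general mode may have no pure links, and its profile is unknown. We therefore replace the purity count by a statistic measuring high moments of the covariances.

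Call two modes *$(\gamma,\delta)$-separated* if at least one of the following holds:

- their profiles satisfy $|\mu-\mu'|^2\ge\gamma n$;
- for at least $\gamma n$ links $(i,j)$, some covariance $\operatorname{Cov}(v_{i\alpha},v_{j\alpha'})$ differs between them by at least $\delta$.

**Theorem 4.1.** *Fix $a$, $\kappa$ and $\gamma,\delta\in(0,1]$, and put $q=\lceil16/\delta^2\rceil$. Let $k$ be sufficiently large and $n\ge(\ln k)^{10\ln q}$. Suppose that the modes are $\kappa$-regular and pairwise $(\gamma,\delta)$-separated, and that every block has at least*
$$40\,\delta^{-2}\ln\ln k$$
*rows. Then a procedure using only $\Sigma$, $\kappa$ and $\delta$ returns the blocks exactly, with probability at least $1-1/k$.*

In the proof, constants $C$ depend only on $\kappa$. Set
$$r=2\lceil\tfrac12\ln\ln k\rceil,\qquad t=2qr,\qquad\varepsilon=(3\delta/4)^r,\qquad\omega=16\kappa\sqrt{n\ln k}.$$
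For large $k$, every block has at least $t$ rows, $n\ge q^{9r}$, and $q^r\ge(\ln k)^2$.

A *frame* $R$ consists of $t$ distinct rows, arranged in $r$ groups of $q$ ordered pairs. If $(x,x')$ is the $p$-th pair of group $s$, put $u^{s,p}=v^x-v^{x'}$. For symbols $\alpha,\alpha'$ define
$$\Phi_{\alpha\alpha'}(R)=\frac1n\sum_{i,j=1}^n\ \prod_{s=1}^r\left[\frac1q\sum_{p=1}^qu^{s,p}_{i\alpha}\,u^{s,p}_{j\alpha'}\right]. \tag{4.1}$$
The frame is *tame* if each of its pairs satisfies $|\mu^x-\mu^{x'}|^2\le4\omega$. This property is deterministic.

**Lemma 4.1.** *For large $k$, every tame frame and all $\alpha,\alpha'$ satisfy*
$$\Pr\left(|\Phi_{\alpha\alpha'}(R)-\mathbb E\Phi_{\alpha\alpha'}(R)|>\varepsilon\right)\le2k^{-2t}.$$

*Proof.* Let $W_\alpha$ be the vector with the $q^r$ coordinates
$$W_\alpha(p_1,\dots,p_r)=(nq^r)^{-1/2}\sum_i\prod_{s=1}^ru^{s,p_s}_{i\alpha}.$$
Then
$$\Phi_{\alpha\alpha'}=\langle W_\alpha,W_{\alpha'}\rangle=\tfrac14\left(|W_\alpha+W_{\alpha'}|^2-|W_\alpha-W_{\alpha'}|^2\right). \tag{4.2}$$
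Let $\Psi$ be either of $|W_\alpha\pm W_{\alpha'}|$.

Let $u=(u^{s,p}_{i\alpha})_i$, and let $g\in[-1,1]^n$ be a random vector independent of the two rows defining $u$. Eq. (2.2) and tameness give, for all $b\ge1$,
$$\|\langle u-\mathbb Eu,g\rangle\|_b\le C\sqrt{bn},\qquad|\mathbb Eu|\le2\sqrt\omega. \tag{4.3}$$

*Claim 1.* $\mathbb E\Psi^2\le C\ln k$.

A coordinate of $W_\alpha$ has the form $(nq^r)^{-1/2}\sum_iu_iu_i'g_i$, where $u,u'$ come from the first two groups and $g$ from the others. Write
$$u_iu_i'=(u_i-\mathbb Eu_i)\,u_i'+\mathbb Eu_i\,(u_i'-\mathbb Eu_i')+\mathbb Eu_i\,\mathbb Eu_i'.$$
By (4.3) and Cauchy–Schwarz, the sum over $i$ has $L^2$-norm at most $C\sqrt n+4\omega\le C\sqrt{n\ln k}$. Adding the second moments of the $q^r$ coordinates proves the claim.

*Claim 2.* For $b=2t\ln k$ we have $\|\Psi-\mathbb E\Psi\|_b\le\zeta:=Ct\sqrt b\,q^{-r/2}$.

Let $x$ be a row of group $s$. The vector $W_\alpha$ is an affine function of $v^x$. Its linear part has squared operator norm $q^{-r}\|\Gamma\|$, where $\Gamma$ is the Gram matrix of the $q^{r-1}$ vectors
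$$n^{-1/2}\Big(\prod_{s'\ne s}u^{s',p_{s'}}_{i\alpha}\Big)_{1\le i\le n}.$$
The diagonal entries of $\Gamma$ are at most $1$. For an off-diagonal entry, the two index tuples differ in some group, so some pair of rows occurs exactly once in the product. The entry thus has the form $\langle u,g\rangle/n$, with $u,g$ as in (4.3). Its $L^b$-norm is at most
$$\frac{C\sqrt b+2\sqrt\omega}{\sqrt n}\le q^{-2r}$$
for large $k$, since $n\ge q^{9r}$ and $q^r\ge(\ln k)^2$. Now $\|\Gamma\|$ is at most $1$ plus the sum of the absolute values of the off-diagonal entries. So $\|\Gamma\|$ has $L^b$-norm at most $2$.

Consequently $\Psi$ is a convex function of $v^x$, with a Lipschitz constant $\Lambda_x$ that depends only on the other rows and satisfies $\|\Lambda_x\|_b\le3q^{-r/2}$.

Reveal the $t$ rows one at a time. Given the earlier rows, the martingale increment of $\Psi$ at $x$ is a centered convex function of $v^x$, because averaging over the later rows preserves convexity. Its Lipschitz constant is at most the conditional expectation of $\Lambda_x$. By (2.2) and Jensen's inequality, the increment has $L^b$-norm at most $C\sqrt b\,\|\Lambda_x\|_b$. Summing the $t$ increments proves Claim 2.

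For large $k$ we have $\zeta\le1$. By Markov's inequality, $|\Psi-\mathbb E\Psi|\le e\zeta$ except with probability $e^{-b}=k^{-2t}$. In that case, using Claim 1 and $\ln k\le e^r$,
$$|\Psi^2-\mathbb E\Psi^2|\le e\zeta\,(2\mathbb E\Psi+e\zeta)+\zeta^2\le Ct^{3/2}q^{-r/2}\ln k\le Ct^{3/2}(e\delta/4)^r .$$
This is at most $\varepsilon$ for large $k$, and (4.2) gives the lemma. $\square$

*Proof of Theorem 4.1.* We first compare profiles, using a four-row statistic in the manner of [14]. Put
$$d(x,y)=\max_{z,z'}\,\langle v^x-v^y,\,v^z-v^{z'}\rangle,$$
where $z,z'$ are distinct rows outside $\{x,y\}$. Define $\bar d(x,y)$ in the same way with $\mu$ in place of $v$. Since blocks have at least four rows, $\bar d(x,y)$ depends only on the blocks of $x$ and $y$. It vanishes within a block, and $\bar d(x,y)\ge|\mu^x-\mu^y|^2$.

For $x\ne z$ we have
$$\langle v^x,v^z\rangle-\langle\mu^x,\mu^z\rangle=\langle v^x-\mu^x,v^z\rangle+\langle\mu^x,v^z-\mu^z\rangle .$$
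By (2.1), each term on the right exceeds $2\kappa\sqrt{n\ln k}$ in absolute value with probability at most $2k^{-4}$. Combining this with Lemma 4.1, the following hold with probability at least $1-2k^{-2}-2a^2k^{-t}\ge1-1/k$:
$$|d-\bar d|\le\omega\ \text{ for all pairs of rows},\qquad|\Phi_{\alpha\alpha'}-\mathbb E\Phi_{\alpha\alpha'}|\le\varepsilon\ \text{ for all tame frames and all }\alpha,\alpha'. \tag{4.4}$$

Call a frame *admissible* if $d\le3\omega$ on each of its pairs. The procedure places $x$ and $y$ together exactly when

(i) $d(x,y)\le\omega$, and

(ii) $|\Phi_{\alpha\alpha'}(R)-\Phi_{\alpha\alpha'}(R')|\le2\varepsilon$ for all $\alpha,\alpha'$ and all admissible frames $R,R'$ such that $R'$ arises from $R$ by substituting $y$ for $x$.

Assume (4.4). Then admissible frames are tame. If $x$ and $y$ lie in one block, then (i) holds. So does (ii), because the two statistics have equal expectations.

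Now let $x\in B$ and $y\in B'$ for distinct blocks $B,B'$, and suppose (i) holds. We show that (ii) fails. We have $\bar d(x,y)\le2\omega$, so every frame inside $B\cup B'$ is admissible. Also $|\mu^x-\mu^y|^2\le2\omega<\gamma n$, so the two modes are separated by their covariances.

By the pigeonhole principle there are $\alpha,\alpha'$ such that the matrices $K,K'$ of the covariances $\operatorname{Cov}(v_{i\alpha},v_{j\alpha'})$ under the two modes differ by at least $\delta$ in at least $\gamma n/a^2$ entries. As $r$ is even,
$$\frac1n\sum_{i,j}(K_{ij}-K'_{ij})^r\ge\frac{\gamma\delta^r}{a^2}.$$
Expanding $r-1$ of the factors, we find $K^{(2)},\dots,K^{(r)}\in\{K,K'\}$ with
$$\Big|\frac1n\sum_{i,j}(K_{ij}-K'_{ij})\prod_{s=2}^rK^{(s)}_{ij}\Big|\ge\frac{\gamma\delta^r}{a^2\,2^{r-1}}. \tag{4.5}$$

Choose $x'\in B\setminus\{x\}$ and $y'\in B'\setminus\{y\}$. Using rows other than these four, fill each group $s\ge2$ from the block whose matrix is $K^{(s)}$, and fill group $1$, apart from its first pair, from $B$. Both blocks are large enough for this. Let $R_{zz'}$ be the frame obtained by inserting $(z,z')$ as the first pair, and put $\phi_{zz'}=\mathbb E\Phi_{\alpha\alpha'}(R_{zz'})$.

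A pair inside $B$ has $\mathbb E[u_{i\alpha}u_{j\alpha'}]=2K_{ij}$, and likewise for $B'$. The groups are independent, so (4.1) and (4.5) give, for large $k$,
$$|\phi_{xx'}-\phi_{yy'}|=\frac{2^r}{qn}\Big|\sum_{i,j}(K_{ij}-K'_{ij})\prod_{s=2}^rK^{(s)}_{ij}\Big|\ge\frac{2\gamma\delta^r}{qa^2}>8\varepsilon .$$

The vectors $v^y-v^{x'}$ and $-(v^x-v^{y'})$ have the same distribution, and (4.1) is even in each $u^{s,p}$. Hence $\phi_{yx'}=\phi_{xy'}$, whatever the profiles are. It follows that
$$\phi_{xx'}-\phi_{yy'}=(\phi_{xx'}-\phi_{yx'})+(\phi_{xy'}-\phi_{yy'}).$$
Each bracket is the expected effect of substituting $y$ for $x$, and one of them exceeds $4\varepsilon$ in absolute value. By (4.4), condition (ii) fails. $\square$

A *Potts model* on a graph $G$ is a mode proportional to
$$\exp\Big(\sum_ih_i(\sigma_i)+\sum_{(i,j)\in G}J_{ij}(\sigma_i,\sigma_j)\Big).$$
For these models, separation follows from a condition on relative entropy.

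**Corollary 4.1.** *Fix $a$, $\Delta$, $\tau<1$ and $\eta>0$. Consider Potts models on arbitrary graphs, with degrees and all $|h_i|,|J_{ij}|$ at most $\Delta$, and with Dobrushin row and column sums at most $\tau$. Suppose any two of the modes have symmetrized Kullback–Leibler divergence at least $\eta n$. Then there is a constant $C_1$ such that, for large $k$ and $n\ge(\ln k)^{C_1}$, the decomposition is recovered with probability at least $1-1/k$ whenever all blocks have at least $C_1\ln\ln k$ rows.*

*Proof.* The modes are regular by Fact 2.1. The symmetrized divergence of two of them equals
$$\sum_i\langle h_i-h_i',\mu_i-\mu_i'\rangle+\sum_{(i,j)\in G\cup G'}\langle J_{ij}-J_{ij}',p_{ij}-p_{ij}'\rangle,$$
where $p_{ij}(\alpha,\alpha')=\operatorname{Cov}(v_{i\alpha},v_{j\alpha'})+\mu_{i\alpha}\mu_{j\alpha'}$.

Suppose they are not $(\gamma,\delta)$-separated. Then $\sum_{i,\alpha}|\mu_{i\alpha}-\mu'_{i\alpha}|\le\sqrt{a\gamma}\,n$, and the covariances differ by less than $\delta$ outside $\gamma n$ links. Since $G\cup G'$ has degree at most $2\Delta$, the divergence is at most $C(a,\Delta)(\sqrt\gamma+\delta)n$. For small $\gamma,\delta$ this is less than $\eta n$, a contradiction. Theorem 4.1 therefore applies. $\square$

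## 5. The threshold

Fix $0<\gamma\le1/10$ and a bijection $\iota$ of $\mathcal A$ with $\iota^2=\mathrm{id}$, such as the identity or Watson–Crick complementation. Put
$$\ell=2\lceil\gamma n\rceil,\qquad\rho=\frac{2\ell}{n-1},$$
and let $n$ be large enough that $\rho\le5\gamma\le1/2$. A *random structure* is a uniformly random set of $\ell$ disjoint links, each labelled by $\iota$.

For $0<\lambda\le1$, the mode $P_{S,\lambda}$ retains each link of $S$ independently with probability $\lambda$, and then draws a uniform sequence compatible with the retained links. It factors over the links and unpaired sites of $S$, so it is regular. Clearly $P_{S,1}=P_S$. Put
$$\theta=\theta(m,\lambda)=\left(1+(a-1)\lambda^2\right)^m-1 .$$

Let $2\le m<k$ and $m\mid k$. The *random system* has a uniformly random partition $\Pi$ of its rows into parts of size $m$. Each part receives an independent random structure $S$, and its rows are drawn independently from $P_{S,\lambda}$.

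**Theorem 5.1.** *Consider any rule that, given the random system, assigns to each row $x$ a row $f(x)\ne x$. Let $Z$ be the number of rows $x$ for which $f(x)$ lies in the same part as $x$. Then*
$$\frac{\mathbb EZ}{k}\le\frac{2\rho^2\theta/m+4}{\ln(k/m)}.$$

We first bound the information carried by a single part. Let $U$ denote the uniform distribution on arrays.

**Lemma 5.1.** *Let $L$ be the density, with respect to $U$, of $m\ge1$ rows drawn from $P_{S,\lambda}$ for one random structure $S$. Then*
$$\mathbb E_UL^2\le(1-\rho^2)^{-\theta/2}\le e^{\rho^2\theta}.$$

*Proof.* Let $Y_1,\dots,Y_n\in\mathcal A^m$ be the columns. Two paired columns have joint density
$$1+\psi(Y_i,Y_j)=\prod_{x=1}^m\left(1-\lambda+\lambda a\,\mathbf 1[\sigma^x_j=\iota(\sigma^x_i)]\right).$$
Each factor is a symmetric kernel with eigenvalue $1$ on the constants and $a-1$ further eigenvalues $\pm\lambda$. So $\psi$ is symmetric and has mean zero in each argument. Its operator $H$ has eigenvalues in $[-1,1]$, and $\operatorname{tr}H^2=\theta$.

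There are $\mathcal M_s=n!/((n-2s)!\,2^ss!)$ matchings with $s$ links, and each lies in $S$ with probability $\binom\ell s/\mathcal M_s$. Writing $\psi_M=\prod_{(i,j)\in M}\psi(Y_i,Y_j)$, we obtain
$$L=\sum_{s=0}^{\ell}L^{(s)},\qquad L^{(s)}=\frac{\binom\ell s}{\mathcal M_s}\sum_{|M|=s}\psi_M .$$

The expectation $\mathbb E_U\psi_M\psi_{M'}$ vanishes unless $M$ and $M'$ cover the same sites. If they do, their union consists of alternating cycles, where a common link counts as a cycle of length two. A cycle of length $2e$ contributes the factor $\operatorname{tr}H^{2e}\in[0,\theta]$.

For fixed $M$ with $s$ links,
$$\sum_{M'}\theta^{\#\text{cycles}}=\prod_{i=0}^{s-1}(\theta+2i).$$
This follows by induction: the $M'$-partner of a given site closes a cycle in one way and joins two paths in $2s-2$ ways. Thus the $L^{(s)}$ are orthogonal and
$$\mathbb E_U\big(L^{(s)}\big)^2\le\frac{\binom\ell s^2}{\mathcal M_s}\prod_{i=0}^{s-1}(\theta+2i), \tag{5.1}$$
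with equality when $\lambda=1$. Moreover
$$\frac{\binom\ell s^2}{\mathcal M_s}=\frac1{2^ss!}\prod_{i=0}^{s-1}\frac{(2\ell-2i)^2}{(n-2i)(n-2i-1)}\le\frac{\rho^{2s}}{2^ss!}. \tag{5.2}$$
Summing over all $s\geq0$ gives the binomial series of $(1-\rho^2)^{-\theta/2}$. The last inequality of the lemma holds since $\rho\le1/2$. $\square$

*Proof of Theorem 5.1.* Let $P$ be the joint law of $(\Pi,\Sigma)$. Let $Q$ be the law under which $\Pi$ has the same distribution, while $\Sigma$ is uniform and independent of $\Pi$. The parts are independent given $\Pi$, so Jensen's inequality and Lemma 5.1 give
$$\mathrm{KL}(P\,\|\,Q)\le\frac km\ln\mathbb E_UL^2\le\frac km\,\rho^2\theta .$$

*Claim.* $\mathbb E_Q\,(k/m)^{Z/2}\le(2e)^k$.

Under $Q$ we may regard $f$ as fixed. For a set $X$ of rows, the edges $\{x,f(x)\}$ with $x\in X$ cover at least $|X|$ rows. They therefore contain a forest with at least $|X|/2$ edges.

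Give the rows independent uniform labels from a set of size $k/m$. Every edge of the forest joins equal labels with probability at most $(m/k)^{|X|/2}$. The partition $\Pi$ arises by conditioning on each label being used $m$ times, an event of probability
$$\frac{k!}{(m!)^{k/m}}\Big(\frac mk\Big)^k\ge\frac{k!}{k^k}\ge e^{-k}.$$
Hence $f$ is correct on all of $X$ with probability at most $e^k(m/k)^{|X|/2}$. Summing over the $2^k$ sets $X$ proves the claim.

The variational inequality $\mathbb E_P\,g\le\mathrm{KL}(P\,\|\,Q)+\ln\mathbb E_Q\,e^g$, applied to $g=\frac12Z\ln(k/m)$, now gives
$$\tfrac12\ln(k/m)\,\mathbb EZ\le\frac km\rho^2\theta+k\ln(2e).$$
Since $\ln(2e)<2$, the theorem follows. $\square$

**Corollary 5.1.** *Fix $a$ and $0<\gamma\le1/10$. Let $k\to\infty$ and $n\ge(\ln k)^5$, and put $m^*=\log_a(\gamma^{-2}\ln k\,\ln\ln k)$. There is a constant $C=C(a)$ such that the following hold.*

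*(a) For arbitrary pairwise $\gamma$-separated structures and blocks of at least $m^*+C$ rows, the decomposition is recovered exactly with probability $1-o(1)$.*

*(b) The structures of the random system are pairwise $\gamma$-separated with probability $1-o(1)$. Nevertheless, if $\lambda=1$ and $m\le m^*-j$ with $j\ge0$, every rule has $\mathbb EZ/k\le Ca^{-j}+o(1)$.*

*(c) Fix $0<\delta\le(a-1)/a^2$ and let $\lambda=a^2\delta/(a-1)$. The modes of the random system are pairwise $(\gamma,\delta)$-separated with probability $1-o(1)$. If $m\le\frac12a^{-4}\delta^{-2}\ln\ln k$, every rule has $\mathbb EZ/k=o(1)$.*

*Proof.* (a) For large $k$, the integer $m=\lceil m^*+C\rceil$ satisfies $m\le2\ln\ln k$ and $a^{4m}\le(\ln k)^5$. So (3.2) holds once $a^C\ge2C_0$.

(b) Put $s=\ell/2\ge\gamma n$. Two independent random structures share at least $s$ links with probability at most $\binom\ell s^2/\mathcal M_s\le8^{-s}$, by (5.2). Since $k^28^{-\gamma n}\to0$, separation follows.

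Next, $\rho^2\theta\le25\gamma^2a^m\le25a^{-j}\ln k\,\ln\ln k$. If $m\ge m^*/2$, then $m\ge\ln\ln k/(2\ln a)$, and Theorem 5.1 gives the bound. If $m<m^*/2$, then $\theta=o(\ln k)$, and it gives $o(1)$.

(c) Under $P_{S,\lambda}$, the covariance of $v_{i\alpha}$ and $v_{j\iota(\alpha)}$ equals $\lambda(a-1)/a^2=\delta$ on the links of $S$, and vanishes on all other links. Separation thus follows from (b). Finally $\theta\le\exp(a^4\delta^2m)\le\sqrt{\ln k}$, and Theorem 5.1 applies. $\square$

The assumption $m\mid k$ is harmless. For other $k$, set aside between $m$ and $2m-1$ rows as one further block with its own random structure, and apply the bounds to the remaining rows.

Since $n\ge(\ln k)^5$, we have $m^*+C\le\frac14\log_an$ for large $k$. At such sizes the structures themselves remain hidden. The following is a form of the known converse for database alignment [13].

**Proposition 5.1.** *Fix $\eta>0$ and let $n\to\infty$. Consider the random system with $m\le(1-\eta)\log_an$. Any rule that is given $\Sigma$ and $\Pi$, and names a link, names a link of the structure of a prescribed part with probability $o(1)$.*

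*Proof.* Given $\Pi$, the other parts are independent of the prescribed one, so we restrict to its $m$ rows. At least $n/2$ columns are unpaired, and these are independent and uniform. By Chernoff's bound, with probability $1-o(1)$ each of the $a^m\le n^{1-\eta}$ words occurs at least $n^\eta/4$ times.

The joint law of the structure and the columns is invariant under permutations of the sites. Given the columns, site $i$ is therefore equally likely to be paired with each $j'\ne i$ for which $Y_{j'}=Y_j$. These events are disjoint. On the event above, every link thus has conditional probability at most $1/(n^\eta/4-1)$. $\square$

## 6. The cost of the search

Let all model parameters be fixed, and take the least $m$ allowed by (3.2). The count $N(T)$ is determined by the frequencies of the column words, so it can be computed in time $O(mn)$. Similarly $\Phi$ can be computed through (4.2). Both procedures therefore run in time $n\,k^{O(\ln\ln k)}$.

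Suppose, in Theorem 3.1, that every block contains at least a fixed fraction $\nu$ of the rows. Then it suffices to test (3.1) on $O((2/\nu)^m\ln k)$ random sets $T$. With high probability these include, for every $x$, a subset of the block of $x$ that avoids $x$, which is all the proof uses. Comparing each row with one representative of each class then takes time $kn(\ln k)^{O(1)}$, nearly linear in the size of the alignment.

For small blocks there is an obstruction. Fix $\gamma\le1/10$. Let $P$ be the law of a system in which a uniformly random set $B$ of $m$ rows is drawn from $P_S$, for one random structure $S$, and all other rows are uniform. Following the low-degree method [18], put
$$\mathrm{Adv}_D=\max_F\frac{\mathbb E_PF-\mathbb E_UF}{\sqrt{\operatorname{Var}_UF}},$$
where $F$ ranges over the non-constant functions given by polynomials of degree at most $D$ in the indicators $v^x_{i\alpha}$.

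**Theorem 6.1.** *Fix $0<\eta<1/2$. Let $k\to\infty$, $n\ge(\ln k)^5$ and $4\log_a\ln k\le m\le k^{1/2-\eta}$. Then*
$$\mathrm{Adv}_D\to\begin{cases}0&\text{if }D\le(\eta/a)\ln k\,\ln\ln k,\\ \infty&\text{if }D\ge100\ln k\,\ln\ln k.\end{cases}$$

*Proof.* Identify $\mathcal A$ with $\mathbb Z_a$. For $w\in\mathbb Z_a^{k\times n}$, let $\chi_w$ be the corresponding character and $|w|$ the number of nonzero entries. The characters with $|w|\le D$ form an orthonormal basis of the polynomials of degree at most $D$ under $U$. Hence
$$\mathrm{Adv}_D^2=\sum_{0<|w|\le D}|\mathbb E_P\chi_w|^2 .$$
Let $T(w)$ be the set of nonzero rows of $w$. Let $c_w$ be the expectation of $\chi_w$ when all these rows share one random structure. Rows outside $B$ are independent and uniform, so
$$\mathbb E_P\chi_w=\Pr(T(w)\subseteq B)\,c_w. \tag{6.1}$$

*Small degree.* Keep each entry with probability $\sqrt\lambda$ and resample it uniformly otherwise. This turns $P_S$ into $P_{S,\lambda}$ and multiplies $c_w$ by $\lambda^{|w|/2}$. For a set $T$ of $t$ rows, Parseval's identity and Lemma 5.1 therefore give
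$$\sum_{T(w)=T,\ |w|\le D}|c_w|^2\le\lambda^{-D}e^{\theta(t,\lambda)}.$$
Choose $\lambda^2=\min\{1,\ \ln\ln k/(2at)\}$. Then $\theta(t,\lambda)\le\sqrt{\ln k}$ and $\ln(1/\lambda)\le at/\ln\ln k$, so $\lambda^{-D}\le k^{\eta t}$. Since $\Pr(T\subseteq B)\le(m/k)^t$,
$$\mathrm{Adv}_D^2\le e^{\sqrt{\ln k}}\sum_{t\ge1}k^t\Big(\frac mk\Big)^{2t}k^{\eta t}\le e^{\sqrt{\ln k}}\sum_{t\ge1}k^{-\eta t}\to0 .$$

*Large degree.* Fix a set $T$ of $t=\lceil3\log_a\ln k\rceil\le m$ rows, and put $s=\lceil10\ln k\rceil\le\ell/2$. Consider the component $L^{(s)}$ from Lemma 5.1 for these rows, with $\lambda=1$. It is the part of $L$ spanned by the characters having exactly $2s$ nonzero columns. For large $k$, all of these satisfy $|w|\le2st\le100\ln k\,\ln\ln k$.

Here $\theta=a^t-1\ge(\ln k)^3-1$. The equality case of (5.1) and the identity in (5.2) give, for large $k$,
$$\mathbb E_U\big(L^{(s)}\big)^2\ge\Big(\frac{2\gamma^2\theta}{s}\Big)^s\ge(\ln k)^s .$$
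Every subset of $T$ lies in $B$ with probability at least $k^{-t}$. By (6.1),
$$\mathrm{Adv}_D^2\ge k^{-2t}(\ln k)^s\to\infty,$$
because $2t\le9\ln\ln k$ for large $k$. $\square$

Throughout the range of Theorem 6.1, Corollary 5.1(a) finds the hidden block in time $n\exp(O(\ln k\,\ln\ln k))$. The exponent has the same order as the critical degree. For $n$ polynomial in $k$, this is evidence that the problem has complexity $k^{\Theta(\ln\ln k)}$. It is not a lower bound for all algorithms, and predictions based on degree can fail [19].
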